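\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\Exp}{\mathsf{Exp}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\frakS}{\mathfrak{S}}
\newcommand{\CS}{\textsc{CountSketch}}
\DeclareMathOperator*{\med}{med}

\begin{document}

\title{Private Timestamps Suffice for $L_2$-Heavy Hitters\\ in the Sliding Window Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Statistics about users are often computed from recent activity alone, and
must be published without exposing any single record. Blocki, Lee, Mukherjee,
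and Zhou showed how to release the $L_2$-heavy hitters of a sliding window
with $(\eps,\delta)$-differential privacy in small space. Their proof combines
a smooth histogram, approximate counters for individual items, smooth
sensitivity, and a statistical distance argument.

We give a short proof that needs none of the four. We use noisy threshold
tests to select the times at which sketches are started. Since these times are
themselves private, it remains only to apply the Laplace mechanism to one
\CS. The result is also stronger. Privacy is pure, and for threshold $\alpha$
and stream length $m$ the algorithm uses $\calO(\alpha^{-4}\log^3 m)$ bits of
space, regardless of $\eps$.
\end{abstract}

\section{Introduction}
A service that publishes its most popular queries faces three constraints.
The report should reflect current behavior, it should be computable without
storing every query, and it should reveal almost nothing about any one of
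them. The last requirement is formalized by differential privacy. Call two
streams \emph{neighbors} if they have equal length and differ in one position.

\begin{definition}[Differential privacy \cite{DMNS06,DR14}]
An algorithm $\mathcal{A}$ is \emph{$(\eps,\delta)$-differentially private} if
$\Pr[\mathcal{A}(\frakS)\in E]\le e^{\eps}\Pr[\mathcal{A}(\frakS')\in E]+\delta$
for all neighbors $\frakS,\frakS'$ and all events $E$. When $\delta=0$ we say
that it is \emph{$\eps$-private}.
\end{definition}

\paragraph{The sliding window model.}
Items $u_1,\ldots,u_t\in[n]$ arrive one at a time. The algorithm knows only an
upper bound $m\ge2$ on $t$, and as in the analysis of \cite{BLMZ23} we take
$n\le m$. The window length $W\le t$ is announced when the stream ends. Let
$f(a:a')\in\mathbb{Z}_{\ge0}^n$ count the occurrences of each item among
$u_a,\ldots,u_{a'}$, with $f(a:a')=0$ if $a>a'$. Throughout, we write
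\[
s=t-W+1,\qquad f=f(s:t),\qquad L=\|f\|_2 .
\]
The entries of $f$ are nonnegative integers with sum $W$, so
$\sqrt W\le L\le m$. The task is to find the items with $f_k\ge\alpha L$ and
to estimate their frequencies.

\subsection{Our Contributions}
We give a simple proof of the main theorem of Blocki, Lee, Mukherjee, and Zhou
\cite[Theorem~1.2]{BLMZ23}, in the following stronger form.

\begin{theorem}\label{thm:main}
Fix $c>0$. Let $\alpha\in(0,1)$, $\eps>0$, and $r=\lceil\ln(5m^{c+1})\rceil$.
There is a one-pass algorithm that outputs a list $\calL$ of items $k$ with
estimates $\widetilde f_k$, and has the following guarantees for every window
length $W$ with $\eps\ge\frac{300r}{\alpha\sqrt W}$.
\begin{enumerate}
\item (Privacy) It is $\eps$-private.
\item (Heavy hitters) With probability at least $1-m^{-c}$, the list contains
every $k$ with $f_k\ge\alpha L$ and no $k$ with $f_k\le\frac\alpha2L$.
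\item (Accuracy) On the same event, $|\widetilde f_k-f_k|\le\frac\alpha4L$ for
all $k\in\calL$.
\item (Complexity) It uses $\calO(\alpha^{-4}\log^3m)$ bits of space and
$\calO(\alpha^{-2}\log^2m)$ operations per update.
\end{enumerate}
\end{theorem}

The theorem of \cite{BLMZ23} has the same second and third conclusions. It
assumes $\eps>\frac{1000\log m}{\alpha^3\sqrt W}$, and gives
$(\eps,m^{-c})$-differential privacy with
$\calO(\alpha^{-6}\eta^{-4}\log^7m)$ bits and
$\calO(\alpha^{-3}\eta^{-4}\log^4m)$ operations per update. Two details of
that statement need comment.

First, the constant $1000$ has to depend on $c$, since for large $c$ no
algorithm meets the statement as printed. We obtain it for every $c$ with
$300(c+5)$ in place of $1000$. We obtain it with $1000$ itself whenever
$c+1\le3/\alpha^2$. This includes all $\alpha$ and all $c\le2$, which covers
the failure probabilities of order $m^{-2}$ computed in \cite{BLMZ23}.
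Appendix~\ref{app:constant} verifies these assertions.

Second, the statement sets $\eta=\max\{1,\eps\}$. The bounds would then tend to
zero as $\eps\to\infty$, and the accompanying proof suggests that
$\min\{1,\eps\}$ is meant. Our bounds do not involve $\eps$, so they imply the
printed ones for $\eps\le1$ and the corrected ones for all $\eps$.

\subsection{Related Work}
\paragraph{Sliding windows without privacy.}
The exponential histogram \cite{DGIM02} and the smooth histogram \cite{BO07}
run sketches from a few timestamps. The superadditivity of the squared norm,
which we use to count timestamps, already plays this role in \cite{DGIM02}.
Algorithms for $L_2$-heavy hitters appear in \cite{BGO14,BGLWZ18,FSW25}. We
organize timestamps like the \emph{waves} of Gibbons and Tirthapura
\cite{GT02}, which remember the last few positions at each of logarithmically
many scales.

\paragraph{Sliding windows with privacy.}
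The closest work is \cite{BLMZ23}, and we know of no other proof of its
theorem. It builds on the method of \cite{BGMZ23} for privatizing
approximation algorithms through smooth sensitivity \cite{NRS07}. Epasto et
al.\ \cite{EMM23} release a private \CS{} continually, and obtain sliding
window algorithms for frequency moments from a generalized smooth histogram.
Their bound on the additive error of frequencies has a higher power of
$\log m$ than Theorem~\ref{thm:main} can afford. Gogate, Tomashevsky, and Zhou
\cite{GTZ26} use noisy tests at geometrically spaced thresholds for monotone
statistics, and note that their argument does not directly apply to sliding
windows.

\paragraph{Private partitions and private sketches.}
Cutting a stream into blocks by repeated use of the sparse vector technique is
due to Dwork, Naor, Reingold, and Rothblum \cite{DNRR15}, and is also used for
sums in \cite{EMM23}. Lemma~\ref{lem:stamps} is that argument, with the
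one-sided noise studied by Durfee \cite{Dur23}. Adding noise to the cells of a
\CS{} is also well known \cite{MDD16,PT22,ZQR22}. Our contribution is to
observe that private partitions by \emph{sketched norm}, stored as a wave,
reduce the sliding window problem to one such noisy sketch.

\subsection{Overview of Our Techniques}
If $s$ were known in advance, we would start a \CS{} at time $s$ and add
Laplace noise to its cells. A later starting time $T$ is just as good, provided
that the skipped part $f(s:T-1)$ has norm well below $\alpha L$ and that $T$ is
chosen privately. In \cite{BLMZ23} the timestamps are not private, and their
effect on the output is hidden through smooth sensitivity. That paper considers
perturbing the timestamps afterwards, and points out that no sketch would start
at the perturbed time. We instead put the noise into the decision to start a
sketch.

\paragraph{Blocks of equal norm.}
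For a scale $\theta$, we end the current block and start a sketch when the norm
of the block reaches order $\theta$. Suppose that $\theta$ is a small constant
times $\alpha L$. Skipping part of one block then changes every frequency by
$\calO(\theta)$, so no counters for individual items are needed. Moreover, only
$\calO(\alpha^{-2})$ blocks fit into the window, so older sketches can be
discarded. As $L$ is unknown, we run geometrically spaced scales in parallel.

\paragraph{A geometric series of privacy costs.}
For every choice of hash functions, changing one update moves the sketched norm
by at most $2$. The tests at scale $\theta$ tolerate noise of magnitude
$\theta/\log m$, and each update lies in just one block of that scale. Hence the
scale costs $\calO(\theta^{-1}\log m)$ in privacy. The total is dominated by
the smallest scale, which can be of order $\alpha\sqrt W$. This argument never
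assumes that a sketch is accurate, which is why it gives pure privacy.

\subsection{Paper Organization}
Section~\ref{sec:prelim} recalls the Laplace mechanism and proves the standard
properties of \CS. Section~\ref{sec:main} presents the algorithm and proves
Theorem~\ref{thm:main}. Appendix~\ref{app:constant} compares our hypothesis on
$\eps$ with that of \cite{BLMZ23}.

\section{Preliminaries}\label{sec:prelim}
The median of $r$ numbers is the $\lceil r/2\rceil$-th smallest. As in
\cite{BLMZ23}, noise is drawn from continuous distributions. We charge one
operation and one word of $\calO(\log m)$ bits for a sample.

\subsection{Differential Privacy}
The distribution $\Exp(\lambda)$ has density $\lambda^{-1}e^{-z/\lambda}$ on
$z\ge0$, and $\Lap(\lambda)$ is obtained from it by attaching a random sign.
Under either one, $\Pr[|Z|>y\lambda]=e^{-y}$ for $y\ge0$. We need only the
following textbook facts about privacy.

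\begin{fact}[\cite{DR14}]\label{fact:dp}
(Laplace mechanism) If a vector-valued function changes by at most $\Delta$ in
$L_1$ norm between neighbors, then adding independent $\Lap(\lambda)$ noise to
its coordinates is $(\Delta/\lambda)$-private.
(Composition) If the $i$-th of a sequence of algorithms with independent coins
is $\eps_i$-private for every value of the earlier outputs, then any function
of all the outputs is $(\sum_i\eps_i)$-private.
\end{fact}

\subsection{Norm Estimation and Heavy Hitters}
Set $\gamma=\alpha/150$, and let $b$ be the least power of two with
$b\ge500/\gamma^2$. A \CS{} \cite{CCF04} is a random linear map $A$ from
$\mathbb{R}^n$ to $r\times b$ tables. Independently for each row $i\in[r]$, it
draws two independent hash functions $h_i:[n]\to[b]$ and
$\sigma_i:[n]\to\{\pm1\}$, each from a $4$-wise independent family. Row $i$ of
$Ax$ is the vector $A_ix$ with entries
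$(A_ix)_\ell=\sum_{k:h_i(k)=\ell}\sigma_i(k)x_k$. The usual estimators of the
norm \cite{AMS99,TZ04} and of the $k$-th coordinate \cite{CCF04} are
\[
N_A(x)=\med_{i\in[r]}\|A_ix\|_2,
\qquad
D_{A,k}(Y)=\med_{i\in[r]}\sigma_i(k)\,Y_{i,h_i(k)},
\]
where $Y$ is a table. Note that $N_A(x)$ can be computed from $Ax$.

\begin{lemma}[Properties of \CS]\label{lem:cs}
Fix $x\in\mathbb{R}^n$ and $k\in[n]$.
\begin{enumerate}
\item For every $A$, if $\|x-x'\|_1\le2$ then $\|Ax-Ax'\|_1\le2r$ and
$|N_A(x)-N_A(x')|\le2$.
\item $|N_A(x)-\|x\|_2|\le\gamma\|x\|_2$, except with probability at most
$e^{-2r}$.
\item If $Y$ is $Ax$ plus independent $\Lap(\lambda)$ noise in each cell, then
$|D_{A,k}(Y)-x_k|\le\gamma\|x\|_2+4\lambda$, except with probability at most
$e^{-r}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each row satisfies $\|A_i(x-x')\|_2\le\|A_i(x-x')\|_1\le2$, and a median moves
by at most $2$ if each of its arguments does. This gives (1).

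If each of $r$ independent numbers misses an interval with probability at most
$p$, then their median misses it with probability at most
$2^rp^{r/2}=(4p)^{r/2}$, because at least $r/2$ of them must miss. So consider
one row, and put $\xi_{jl}=\sigma_i(j)\sigma_i(l)\mathbf{1}[h_i(j)=h_i(l)]$.
Over unordered pairs $j\ne l$, these variables are uncorrelated, with mean $0$
and variance $1/b$.

For (2), the difference $\|A_ix\|_2^2-\|x\|_2^2=2\sum_{j<l}\xi_{jl}x_jx_l$ has
variance at most $2\|x\|_2^4/b$. By Chebyshev's inequality, its absolute value
exceeds $\gamma\|x\|_2^2$ with probability at most $p=1/250$. Otherwise
$\|A_ix\|_2$ is within $\gamma\|x\|_2$ of $\|x\|_2$. Here $4p<e^{-4}$.

For (3), the error of the row is $\sum_{l\ne k}\xi_{kl}x_l$, of variance at
most $\|x\|_2^2/b$, plus a $\Lap(\lambda)$ variable. We may therefore take
$p=1/500+e^{-4}$, and $4p<e^{-2}$.
\end{proof}

\section{Differentially Private Heavy Hitters from Private Timestamps}
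\label{sec:main}
The algorithm has \emph{levels} $j=0,\ldots,\lfloor\log_4m\rfloor$, and
parameters
\[
\theta_0=\max\{2r/\eps,\ \gamma\},\qquad
\theta_j=4^j\theta_0,\qquad
K=\lceil25/\gamma^2\rceil+1 .
\]
It uses two independent \CS{} maps, $A$ to select timestamps and $B$ to answer
the query. Level $j$ declares time $\tau$ a \emph{timestamp} if
\begin{equation}\label{eq:test}
N_A\bigl(f(a+1:\tau)\bigr)+\nu_\tau\ \ge\ 10\theta_j+\rho_a ,
\end{equation}
where $a$ is the previous timestamp of that level, or $0$ if there is none.
Each level has its own independent variables
$\nu_1,\ldots,\nu_t,\rho_0,\ldots,\rho_{t-1}\sim\Exp(9\theta_j/r)$, drawn when
first needed. To run the test, a level stores only $\rho_a$ and the table
$Af(a+1:\tau)$. Algorithm~\ref{alg:main} gives the rest.

\begin{algorithm}[!htb]
\caption{Private $L_2$-heavy hitters in a sliding window}\label{alg:main}
\begin{algorithmic}[1]
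\For{each update $u_\tau$ and each level $j$}
  \If{test \eqref{eq:test} succeeds}
    \State Start an empty $B$-sketch with timestamp $\tau$ on level $j$
    \State Keep only the $K$ newest $B$-sketches of level $j$
  \EndIf
  \State Insert $u_\tau$ into every $B$-sketch of level $j$
\EndFor
\Statex \textbf{On query $W$, with $s=t-W+1$:}
\State Let $T$ be the earliest timestamp $\ge s$ kept on any level
($T=t+1$ if there is none)
\State Let $g=f(T:t)$, so that the table $Bg$ is available
\State $Y\gets Bg$ plus independent $\Lap(9\theta_0/4)$ noise in each cell
\State $\widetilde L\gets N_B(g)+\Lap(9\theta_0/r)$
\For{each $k\in[n]$}
  \State $\widetilde f_k\gets D_{B,k}(Y)$; output $(k,\widetilde f_k)$ if
  $\widetilde f_k\ge\frac{3\alpha}{4}\widetilde L$
\EndFor
\end{algorithmic}
\end{algorithm}

The hypothesis of Theorem~\ref{thm:main} says that $2r/\eps\le\gamma\sqrt W$.
It follows that
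\begin{equation}\label{eq:range}
\theta_0\le\gamma L\le m\theta_0 .
\end{equation}
We begin by showing that little is lost by starting at $T$ rather than $s$.

\begin{lemma}[The skipped part is small]\label{lem:skip}
With probability at least $1-3me^{-r}$, we have $\|f-g\|_2\le20\gamma L$.
\end{lemma}
\begin{proof}
By \eqref{eq:range}, some level $j$ has $\gamma L/4<\theta_j\le\gamma L$.
Suppose that all noise variables of this level are at most $9\theta_j$, and
that $N_A$ has relative error at most $\gamma$ on every interval of the stream.
By Lemma~\ref{lem:cs}(2), this fails with probability at most
$2me^{-r}+m^2e^{-2r}\le3me^{-r}$.

If $a<a'$ are consecutive timestamps of level $j$, then \eqref{eq:test} gives
$N_A(f(a+1:a'))\ge\theta_j$. Hence the block $f(a+1:a')$ has norm at least
$\theta_j/(1+\gamma)\ge\gamma L/5$. Nonnegative vectors satisfy
$\|x+y\|_2^2\ge\|x\|_2^2+\|y\|_2^2$, so at most $25/\gamma^2$ such blocks lie
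inside the window. Level $j$ thus has at most $K$ timestamps in $[s,t]$, and it
keeps all of them. By the choice of $T$, it has none in $[s,T-1]$.

If $T=s$, then $g=f$. Otherwise the test of level $j$ failed at time $T-1$ with
some $a<s$, so $N_A(f(a+1:T-1))<19\theta_j$. Therefore
\[
\|f-g\|_2=\|f(s:T-1)\|_2\le\|f(a+1:T-1)\|_2
\le\frac{19\theta_j}{1-\gamma}\le20\gamma L. \qedhere
\]
\end{proof}

Next we account for the error of the final sketch.

\begin{lemma}[All estimates are accurate]\label{lem:acc}
With probability at least $1-m^{-c}$, the errors $\widetilde L-L$ and
$\widetilde f_k-f_k$ for $k\in[n]$ all lie in
$[-\frac{\alpha}{5}L,\frac{\alpha}{15}L]$.
\end{lemma}
\begin{proof}
Condition on $T$, which is independent of $B$ and of the Laplace noise. Since
$0\le g\le f$ coordinatewise, \eqref{eq:range} gives
$\gamma\|g\|_2+9\theta_0\le10\gamma L$. By Lemma~\ref{lem:cs}(2,3) and the
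Laplace tail bound,
\[
\bigl|\widetilde L-\|g\|_2\bigr|\le10\gamma L
\qquad\text{and}\qquad
|\widetilde f_k-g_k|\le10\gamma L\quad\text{for all }k,
\]
except with probability $e^{-2r}+e^{-r}+ne^{-r}\le2me^{-r}$. On the event of
Lemma~\ref{lem:skip}, the differences $\|g\|_2-L$ and $g_k-f_k$ lie in
$[-20\gamma L,0]$. All errors then lie in $[-30\gamma L,10\gamma L]$, which is
the stated interval. The total failure probability is at most
$5me^{-r}\le m^{-c}$.
\end{proof}

We turn to privacy, for which no accuracy event is needed.

\begin{lemma}[The timestamps are private]\label{lem:stamps}
For every fixed $A$, the set of all timestamps ever declared on level $j$ is
$\frac{2r}{3\theta_j}$-private.
\end{lemma}
\begin{proof}
Let $\frakS$ and $\frakS'$ differ in position $i$, and fix $C\subseteq[t]$. The
set of timestamps equals $C$ if and only if \eqref{eq:test} holds exactly for
the times $\tau\in C$, where in each test $a$ is the largest element of
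$C\cup\{0\}$ below $\tau$. Let $a^*$ be the largest element of $C\cup\{0\}$
below $i$. Only the tests with $a=a^*$ can involve $u_i$ or $\rho_{a^*}$. All
of these must fail, apart from the one at the next element $\tau^*$ of $C$, if
that element exists.

Take any noise vector that yields $C$ on $\frakS$. Increase $\rho_{a^*}$ by $2$
and, if $\tau^*$ exists, increase $\nu_{\tau^*}$ by $4$. By
Lemma~\ref{lem:cs}(1), passing to $\frakS'$ moves each value of $N_A$ by at
most $2$. So the failed tests still fail, the test at $\tau^*$ still succeeds,
and the new noise vector yields $C$ on $\frakS'$. This fixed translation
multiplies the density of the noise by at least $e^{-6r/(9\theta_j)}$. Hence
$\Pr_{\frakS'}[C]\ge e^{-2r/(3\theta_j)}\Pr_{\frakS}[C]$.
\end{proof}

The main theorem now follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Privacy.} Fix $A$ and $B$. The timestamps of all levels determine $T$.
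For each fixed $T$, the vector $g$ changes by at most $2$ in $L_1$ norm between
neighbors. By Lemma~\ref{lem:cs}(1), $Bg$ then changes by at most $2r$ and
$N_B(g)$ by at most $2$. The output is a function of $Y$ and $\widetilde L$, so
by Lemma~\ref{lem:stamps} and Fact~\ref{fact:dp} its privacy parameter is at
most
\[
\sum_{j\ge0}\frac{2r}{3\cdot4^j\theta_0}+\frac{2r}{9\theta_0/4}
+\frac{2}{9\theta_0/r}
=\Bigl(\frac89+\frac89+\frac29\Bigr)\frac{r}{\theta_0}
=\frac{2r}{\theta_0}\le\eps .
\]
Averaging over $A$ and $B$ preserves this guarantee.

\emph{Heavy hitters and accuracy.} Assume the event of Lemma~\ref{lem:acc}.
Every estimate is within $\frac\alpha5L$ of the truth. Also
$\frac45L\le\widetilde L\le\frac{16}{15}L$, so the reporting threshold
$\frac{3\alpha}4\widetilde L$ lies in $[\frac35\alpha L,\frac45\alpha L]$. If
$f_k\ge\alpha L$, then $\widetilde f_k\ge\frac45\alpha L$ and $k$ is reported.
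If $f_k\le\frac\alpha2L$, then
$\widetilde f_k\le\frac{17}{30}\alpha L<\frac35\alpha L$ and $k$ is not
reported.

\emph{Complexity.} Each of the $\calO(\log m)$ levels stores
$\calO(K)=\calO(\alpha^{-2})$ tables. A table consists of
$rb=\calO(\alpha^{-2}\log m)$ integers of $\calO(\log m)$ bits. The total of
$\calO(\alpha^{-4}\log^3m)$ bits dominates the space for the hash functions,
the timestamps, the noise, and the final scan of $[n]$. During an update, a
level spends $\calO(rb)$ operations on its test and on initializing tables, and
$\calO(Kr)$ operations on insertions. Over all levels this is
$\calO(\alpha^{-2}\log^2m)$.
\end{proof}

\appendix
\section{The Constant in the Hypothesis}\label{app:constant}
We read the logarithm in the hypothesis of \cite{BLMZ23} as natural. Reading it
in base two only makes that hypothesis more restrictive.

\paragraph{Arbitrary $c$.}
We have $r\le(c+1)\ln m+2.61\le(c+5)\ln m$. Thus
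$\eps>\frac{300(c+5)\ln m}{\alpha^3\sqrt W}$ implies the hypothesis of
Theorem~\ref{thm:main}.

\paragraph{The constant $1000$.}
Suppose that $c+1\le3/\alpha^2$ and $\eps>\frac{1000\ln m}{\alpha^3\sqrt W}$.
If $m\ge3000$, then $r\le(c+\frac43)\ln m\le\frac{10\ln m}{3\alpha^2}$, so
Theorem~\ref{thm:main} applies. If $m<3000$, the whole stream fits in
$\calO(1)$ bits. In that case, add $\Lap(4/\eps)$ noise to each coordinate of
$(f,L)$, which has $L_1$ sensitivity at most $4$. Except with probability
$(n+1)e^{-r}\le m^{-c}$, every error is at most
$4r/\eps\le\frac{28}{1000}\alpha\sqrt W\le\frac{\alpha}{15}L$. This is the
conclusion of Lemma~\ref{lem:acc}, so the same reporting rule works.

\paragraph{No constant works for all $c$.}
This follows from the usual group privacy argument.

\begin{claim}
Let $\alpha=\frac12$, $c\ge1$, and $n=t=m=W=d^2$ for an integer $d\ge4$. Any
$(\eps,m^{-c})$-differentially private algorithm satisfying conclusion~(2) of
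Theorem~\ref{thm:main} has $\eps\ge(c-1)\ln m/\sqrt W$.
\end{claim}
\begin{proof}
On the stream $1,2,\ldots,m$ we have $f_1=1\le\frac\alpha2L$, so item $1$ is
reported with probability at most $m^{-c}$. Now set the first $d$ updates to
$1$. Then $f_1=d$ and $L\le\sqrt2\,d$, so item $1$ is reported with probability
at least $\frac12$. Applying the definition of privacy $d-1$ times gives
$\frac12\le de^{d\eps}m^{-c}$. Hence $e^{d\eps}\ge m^c/(2d)\ge m^{c-1}$.
\end{proof}

At $\alpha=\frac12$, the hypothesis printed in \cite{BLMZ23} permits
$\eps=8001\ln m/\sqrt W$, which the claim rules out once $c>8002$. The constant
must therefore grow linearly with $c$, as it does in Theorem~\ref{thm:main}.

\end{document}
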